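# The Price of Short-Term Temporal Fairness in Heterogeneous NOMA Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Threshold based strategies maximize the utility of non-orthogonal multiple access (NOMA) systems under long-term temporal fairness, but guarantee nothing over a finite window. This paper bounds the cost of enforcing fairness in all windows simultaneously, with probability one. The family of groups that may be multiplexed is arbitrary, each group has at most $k$ users, and the performance vectors are i.i.d. over time with entries in $[0,1]$.

For $k\le2$ and any feasible shares, a causal scheduler keeps every user within $D+9$ slots of its share in every window and loses at most $150/D$ in expected utility. For general $k$, the loss is $O(\sqrt k/D)$ when the tolerance $D$ is increased by $O(\sqrt k)$ times the squared logarithm of the user's nominal service in the window. Under inequality demands with relative margin $\delta$, this extra term is not needed once $D\ge C\sqrt k\log^2(2/\delta)$. None of these bounds depends on the number of users, the number of groups, or the fading law. A converse shows that a loss of order $\sqrt k/D$ is unavoidable in the worst case for tolerance $D\ge\sqrt k$, even if future channels are known.

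The main tool is a dimension-free lower bound on the probability that an independent sequence of sparse vectors stays balanced. The schedulers use the selection probabilities of the long-term optimal rule, and are not claimed to be computationally efficient.

## I. Introduction

A NOMA base station serves several users in one resource block. Its scheduler observes the channels, selects a group of users, and must give each user a prescribed fraction of the time-slots. These temporal fairness constraints are meant to make latency and power consumption predictable. They do so only if they hold over short periods.

Shahsavari, Shirani and Erkip [1] showed that *threshold based strategies* (TBS) are optimal when the fractions are required only in the long run. This extended the single-user theory of [3]. A TBS decides independently in each slot, so arbitrarily long service gaps eventually occur. The authors of [1] asked whether modified TBSs can remain near-optimal under short-term constraints. They also identified *heterogeneous* systems, in which only certain groups can be multiplexed, as the case where even feasibility is hard to determine.

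Short-term fairness for single-user scheduling was studied in [3], [4]. For NOMA, the closest result is [2], which imposes the demands on one window of fixed length in a homogeneous system and shows convergence to the long-term optimum. Its loss bound grows with the number of groups and deteriorates as the optimal shares approach the constraints. Virtual queue methods [5] trade utility against backlog, but their backlog bounds depend on system parameters, and are deterministic only under additional structure.

If the channels are ignored, a bounded service error is achievable for single users [6] and for homogeneous groups [7]. Restricting the available choices changes the problem. In the online carpool problem [8], [9], the best worst-case error grows linearly with the number of users.

This paper answers the question of [1] for arbitrary heterogeneous systems, with constraints on every window. Section IV shows that a scheduler needs to override the optimal TBS in only an $O(\sqrt k/D)$ fraction of the slots. For user pairing, the tolerance is a constant and no slack in the demands is needed. For $k\ge3$, the bounds that are independent of the number of users need either a squared logarithmic term in the tolerance or a margin in the demands. The margin enters only through its logarithm. Section IV also gives the converse.

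Section V gives the construction. Its starting point is the walk of Smirnov and Vershynin [10], who use a cosine-squared density to keep a sum of symmetric steps inside a cube by discarding some steps. Altschuler and Tikhomirov [11] obtain full signings from a related walk, with a failure bound that grows with the horizon. In scheduling, the steps are not symmetric, slots cannot be discarded, and no failure is allowed.

We overcome these obstacles by counting balanced sequences, and by passing from symmetric to general steps through repeated halving. Halving is a classical device [15], [16], and iterated thinning is used in [17] to bring random point sets to low discrepancy. The counting version used here appears to be new. For $k\ge3$ we also use the recent solution of the Komlós problem [12], [13].

## II. Notation

We write $[n]=\{1,\dots,n\}$. A *window* $I$ is a finite set of consecutive time-slots, and $|I|$ is its length. The symbol $\log$ is the base-two logarithm, and
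$$\ell(y)=\log^2(2+y),\qquad y\ge0 .$$
Entropy $H$ and relative entropy $\mathrm{KL}$ are in nats, and $h_b$ is the binary entropy function. Convolution is written $*$. The letters $C,C',\dots$ denote absolute constants. Numerical constants have not been optimized.

## III. System Model

There are $n$ users $u_1,\dots,u_n$.

**Definition 1 (Virtual Users).** The groups that may be activated form an arbitrary family $\mathsf V=\{\mathcal V_1,\dots,\mathcal V_m\}$ of nonempty sets of at most $k=N_{max}$ users. We identify each $\mathcal V_j$ with its indicator vector in $\{0,1\}^n$. A share vector $w$ is *feasible* if it lies in the convex hull of $\mathsf V$.

**Definition 2 (Performance Vector).** Activating $\mathcal V_j$ in slot $t$ yields utility $R_{j,t}\in[0,1]$. The vectors $(R_{1,t},\dots,R_{m,t})$ are i.i.d. over $t$. Their law may be continuous, discrete or mixed.

**Definition 3 (Strategy).** A strategy $Q$ selects $J_t\in\mathsf V$ from the performance vectors up to time $t$ and private randomness. Its utility is the lower limit of its expected average utility per slot. We let $N_i(I)$ be the number of slots $t\in I$ with $u_i\in J_t$.

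A *stationary rule* $Q_0$ applies one fixed, possibly randomized, map to the current performance vector. Every TBS is a stationary rule. The outputs $Z_1,Z_2,\dots$ of $Q_0$ are i.i.d. with some law $p$ on $\mathsf V$, and its shares are $w_i=P(u_i\in Z_t)$.

Let $U^*(w)$ be the largest utility of a stationary rule with shares $w$. Let $U^*(\underline w,\overline w)$ be the largest utility of one with $\underline w\le w\le\overline w$. These are the long-term optima studied in [1]. Indeed, the pairs (shares, utility) of stationary rules form a compact convex set, by weak-$*$ compactness of the set of rules. The expected time averages of any strategy lie in this set.

**Definition 4 (Short-Term Fairness).** A finite or infinite sequence of virtual users is *fair for $w$ with tolerance $\tau$* if
$$\big|N_i(I)-w_i|I|\big|\le\tau_i(|I|)$$
for every user $u_i$ and every window $I$ of the sequence. A strategy is fair if its infinite output sequence is fair with probability one.

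**Definition 5 (Override Rate).** A strategy *follows $Q_0$ with override rate $\epsilon$* if, when both are run on the same channels,
$$\sum_{t\le T}P(J_t\ne Z_t)\le\epsilon T\qquad\text{for every }T .$$
Over every horizon, its expected average utility is then at least that of $Q_0$ minus $\epsilon$.

**Example 1.** Let $\mathsf V$ consist of the pairs $\{u_i,u_{i+1}\}$. Suppose $u_3$ has exhausted its tolerance for under-service, while $u_2$ and $u_4$ have exhausted theirs for over-service. Then every decision violates a constraint. A fair strategy must avoid all such dead ends forever, anywhere among the $n$ users.

## IV. Existence of Near-Optimal Short-Term Fair Strategies

### A. User Pairing

**Theorem 1.** *Let $k\le2$, let $Q_0$ be a stationary rule with shares $w$, and let $D>0$. There is a strategy that is fair for $w$ with constant tolerance $D+9$ and follows $Q_0$ with override rate $150/D$. In particular, for every feasible $w$, utility*
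$$U^*(w)-\frac{150}{D}$$
*is achievable with this tolerance.*

The pairing graph is arbitrary. The shares may differ by any number of orders of magnitude, and may lie on the boundary of the feasible region.

### B. Groups of Arbitrary Size

**Theorem 2.** *Let $k\ge1$, let $Q_0$ be a stationary rule with shares $w$, and let $D>0$.*

*(a) There is a strategy that follows $Q_0$ with override rate $71\sqrt k/D$ and, with probability one, satisfies*
$$\big|N_i(I)-w_i|I|\big|\le D+C\sqrt k\,\log^2\!\Big(2+\frac{w_i|I|}{\sqrt k}\Big)\quad\text{for all } i\text{ and } I. \tag{1}$$

*(b) There is a strategy that follows $Q_0$ with override rate $36\sqrt k/D$ and is fair for $w$ with constant tolerance $D+4n+1$.*

We say that demands $(\underline w,\overline w)$ have *margin* $\delta\in(0,1]$ if some feasible $w^\circ$ satisfies $w_i^\circ\ge(1+\delta)\underline w_i$ for all $i$, and $w_i^\circ\le(1-\delta)\overline w_i$ whenever $\overline w_i<1$. A small margin absorbs the logarithm in (1).

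**Corollary 1.** *Suppose the demands have margin $\delta$, and $D\ge C'\sqrt k\log^2(2/\delta)$. Then some strategy has utility at least $U^*(\underline w,\overline w)-143\sqrt k/D$ and, with probability one, satisfies*
$$\underline w_i|I|-D\le N_i(I)\le\overline w_i|I|+D\quad\text{for all } i\text{ and } I .$$

### C. Converse

**Theorem 3.** *For every $k\ge1$ there is a system with at most $2k$ users, groups of size at most $k$, shares $w_i=1/2$ and $U^*(w)=1$, with the following property. Let $D\ge\sqrt k$. Any scheduler that satisfies $N_i(I)\ge|I|/2-D$ for all users and all windows of length $\lceil128D^2\rceil$ has utility at most*
$$1-\frac{\sqrt k}{183\,D}.$$
*This holds even if the scheduler knows all future channels. The family $\mathsf V$ is closed under taking nonempty subsets.*

**Remark 1.** By Theorems 1 and 3, the worst-case price of constant tolerance $D$ over all systems with $k\le2$ is $\Theta(1/D)$ as $D\to\infty$. The loss in Theorem 2(a) has optimal order once $D\ge C\sqrt k\log^2(2k)$. In that range (1) is at most $2D$ on windows of length $\lceil128(2D)^2\rceil$, so Theorem 3 applies with $2D$.

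Theorems 1 and 2 are established in three steps:

- The unmodified rule $Q_0$ is fair for $T$ slots with probability at least $e^{-O(kT/D^2)}$.
- Conditioning on this event changes the law of the schedule by $O(k/D^2)$ nats per slot.
- A causal coupling realizes the changed law with override rate $O(\sqrt k/D)$.

The next section states these steps precisely. All proofs are collected in the Appendix.

## V. Construction of the Scheduling Strategies

### A. From Probability Bounds to Schedulers

**Lemma 1.** *Fix a stationary rule $Q_0$ and a tolerance. Suppose that $(Z_1,\dots,Z_T)$ is fair with probability at least $e^{-cT}$ for every $T$. Then there is a fair strategy that follows $Q_0$ with override rate $\sqrt{c/2}$.*

The proof produces a law $\nu$ on fair sequences, which is used as follows.

**Algorithm 1 (TBS with overrides).** In slot $t$:

1. Let $q_t$ be the conditional law of the next virtual user under $\nu$, given $J_1,\dots,J_{t-1}$.
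2. Observe the channels and compute the choice $Z_t$ of $Q_0$.
3. With probability $\min\{1,q_t(Z_t)/p(Z_t)\}$, activate $Z_t$.
4. Otherwise, activate a virtual user drawn with probability proportional to $(q_t-p)^+$.

**Remark 2.** The algorithm depends on the fading law only through $Q_0$ and $p$. Steps 2–4 may be replaced by the utility-maximizing rule whose output has law $q_t$. This preserves the law of the schedule and cannot reduce the utility. By [3], applied with virtual users in place of users, that rule maximizes $R_{j,t}+\theta_{j,t}$ over the support of $q_t$, with randomized tie-breaking. Thus the utility guarantees are also attained with history-dependent thresholds, one per virtual user.

### B. Counting Balanced Signings

The walk in [10] discards a step $d$ with probability of order $\|d\|_2/L$, where $L$ is the scale of the cube. Our counting argument needs a discard probability of order higher than two.

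**Lemma 2.** *For every $L>0$ there is a probability density $\rho$ supported on $[-2L,2L]^n$ with the following property. For each $d\in\mathbb R^n$, with $\alpha=\pi\|d\|_2/L$, there are functions $\gamma,r\ge0$ such that*
$$\rho(x)=\gamma(x)+\gamma(x-d)+r(x),$$
$$\int r\le\alpha^3,\qquad\int\Big(\sqrt{\gamma(x)}-\sqrt{\gamma(x-d)}\Big)^2dx\le\frac{\alpha^2}2 .$$

**Lemma 3.** *Let $d_1,\dots,d_N\in\mathbb R^n$ satisfy $\|d_l\|_2\le b$, and let $L>0$. For every $\mathcal H\subseteq[N]$, fix a sign vector $\chi^{\mathcal H}\in\{\pm1\}^{\mathcal H}$. Let $\mathcal G$ be the set of $\sigma\in\{\pm1\}^N$ for which some $\mathcal H$ satisfies $\sigma|_{\mathcal H}=\chi^{\mathcal H}$ and*
$$\Big\|\sum_{l\in I\setminus\mathcal H}\sigma_ld_l\Big\|_\infty\le4L\quad\text{for every interval }I\subseteq[N].$$
*Then $|\mathcal G|\ge2^N\exp(-3\pi^2b^2N/L^2)$.*

Thus one balanced signing of each subsequence yields many nearly balanced signings of the whole sequence. We next supply these signings.

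**Definition 6 (Balancing Bound).** A nondecreasing function $\Delta\ge0$ is a *balancing bound* for $\mathsf V$ if every finite sequence $d_1,\dots,d_N$ of differences of two virtual users has signs $\chi_l$ such that, for all $i$ and all intervals $I\subseteq[N]$,
$$\Big|\sum_{l\in I}\chi_ld_l(i)\Big|\le\Delta\big(\#\{l\in I:d_l(i)\ne0\}\big).$$

**Lemma 4.** *The following are balancing bounds:*

*(a) $\Delta=2$, if $k=1$;*

*(b) $\Delta=4n$, for every $k$;*

*(c) $\Delta(x)=86\sqrt k\,\ell(x/\sqrt k)$, for every $k$.*

Part (a) is the standard offline carpool bound. Parts (b) and (c) follow from [14] and [12], respectively.

### C. The Probability of Remaining Fair

The next theorem is the core of the argument. Its variables need not be identically distributed, which is essential for Theorem 1.

**Theorem 4.** *Let $Z_1,\dots,Z_T$ be independent random elements of $\mathsf V$. Let $N_i(I)$ count the slots $t\in I$ with $u_i\in Z_t$, and put $W_i(I)=\mathbb E N_i(I)$. For every $D>0$, each of the following events has probability at least $\exp(-2500\,kT/D^2)$.*

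*(a) For all $i$ and all windows $I\subseteq[T]$,*
$$|N_i(I)-W_i(I)|\le D+\Delta+1,$$
*where $\Delta$ is any constant balancing bound for $\mathsf V$.*

*(b) For all $i$ and all windows $I\subseteq[T]$,*
$$|N_i(I)-W_i(I)|\le2D+C\sqrt k\,\ell\big(W_i(I)/\sqrt k\big).$$

### D. Splitting a Pair

For $k=2$ we draw the two members of a pair one after the other, and apply the case $k=1$ twice. The difficulty is that a user may have many potential partners, whose first-stage errors could add up. The following way of ordering each pair prevents this. It is the optimality condition for a log-optimal portfolio [18, Ch. 16].

**Lemma 5.** *Let $(p_{uv})$ be a probability distribution on unordered pairs of distinct users. There are a probability vector $a$ on the users and a symmetric nonnegative matrix $f$ with zero diagonal such that*
$$p_{uv}=(a_u+a_v)f_{uv},\qquad\sum_vf_{uv}\le1\ \text{ for all }u,$$
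*with equality in the last relation whenever $a_u>0$.*

## VI. Conclusion and Future Work

Temporal fairness can be enforced in all windows at a utility cost of $O(\sqrt{N_{max}}/D)$, and this order is optimal in the worst case. For user pairing, a constant tolerance suffices for every feasible share vector and any number of users. For larger groups, the bounds that are independent of $n$ require the logarithmic term in (1) or a margin in the demands.

Two questions remain open. The first is whether the logarithm can be removed for $N_{max}\ge3$. One cannot simply substitute a general prefix version of the Komlós bound in Lemma 4, because that version is false by a counterexample of Kintali (see [13]). The second is computational. Algorithm 1 needs the conditional laws $q_t$, and no polynomial-time method for computing them is given here.

## Appendix

### A. Proof of Lemma 1

Let $\nu_T$ be $p^{\otimes T}$ conditioned on fairness. Then $\mathrm{KL}(\nu_T\|p^{\otimes T})\le cT$.

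For $s\le T$, let $\nu_{T,s}$ be the average of the marginals of $\nu_T$ on the $T-s+1$ windows of length $s$. These windows split into at most $s$ classes, each consisting of disjoint windows. Relative entropy with respect to a product measure is superadditive over disjoint sets of coordinates. It is also convex. Hence
$$\mathrm{KL}(\nu_{T,s}\|p^{\otimes s})\le\frac{s\,cT}{T-s+1}.$$

Choose a subsequence of $T$ along which $\nu_{T,s}$ converges for every $s$, and call the limit $\nu^{(s)}$. It is supported on fair sequences and satisfies $\mathrm{KL}(\nu^{(s)}\|p^{\otimes s})\le cs$. The marginal of $\nu_{T,s+1}$ on its first $s$ coordinates differs from $\nu_{T,s}$ by at most $1/(T-s+1)$ in total variation. So the laws $\nu^{(s)}$ are consistent, and they define a law $\nu$ on infinite fair sequences.

In Algorithm 1, $Z_t$ has law $p$ and is independent of the past. Given the past, $J_t$ therefore has law $q_t$, and it differs from $Z_t$ with probability $\frac12\|q_t-p\|_1$. In particular, the output has law $\nu$. Pinsker's inequality, Jensen's inequality and the chain rule give
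$$\frac1T\sum_{t\le T}P(J_t\ne Z_t)\le\Big(\frac1{2T}\sum_{t\le T}\mathbb E\,\mathrm{KL}(q_t\|p)\Big)^{1/2}=\Big(\frac{\mathrm{KL}(\nu^{(T)}\|p^{\otimes T})}{2T}\Big)^{1/2}\le\sqrt{\frac c2}.\qquad\blacksquare$$

### B. Proof of Lemma 2

Let
$$\psi(x)=\prod_{i=1}^n\sqrt{2/L}\,\cos(\pi x_i/L)$$
on $[-L/2,L/2]^n$, and let $\psi=0$ elsewhere. The function $\phi=\psi^2$ is the density used in [10]. Put
$$f=\phi*\phi*\phi,\qquad\rho=f*\phi .$$
For $d=0$, take $\gamma=\rho/2$ and $r=0$. Otherwise, let $\mathsf S$ be the shift $(\mathsf SF)(x)=F(x-d)$.

**Step 1: Smoothness.** The cross terms in $\int(d\cdot\nabla\psi)^2$ vanish by symmetry, so this integral equals $\alpha^2$. Therefore $\|\psi-\mathsf S\psi\|_2\le\alpha$. The Cauchy–Schwarz inequality gives $\|\phi-\mathsf S\phi\|_1\le2\alpha$. Since $(1-\mathsf S)^3f$ is the threefold convolution of $(1-\mathsf S)\phi$,
$$\|(1-\mathsf S)^3f\|_1\le8\alpha^3. \tag{2}$$

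**Step 2: Decomposition along progressions.** The density $\phi$ is log-concave, and convolution preserves log-concavity [19]. So on each progression $x+\mathbb Zd$, the finitely supported sequence $f_j=f(x+jd)$ is unimodal. If it vanishes, put $g=0$ on that progression. Otherwise, re-index so that its first maximum is at $j=0$, and define
$$A_j=f_j-f_{j-1}+f_{j-2}-\cdots\quad(j\le0),\qquad B_j=f_j-f_{j+1}+f_{j+2}-\cdots\quad(j\ge1).$$
These numbers are nonnegative by unimodality. Set
$$g_j=A_j\ \ (j\le-1),\qquad g_0=\min(A_0,B_1),\qquad g_j=B_{j+1}\ \ (j\ge1).$$

The remainder $f_j-g_j-g_{j-1}$ equals $A_0-g_0$ at $j=0$, equals $B_1-g_0$ at $j=1$, and vanishes elsewhere. It is thus nonnegative, with total
$$|A_0-B_1|=\Big|\sum_j(-1)^jf_j\Big|=\frac18\Big|\sum_j(-1)^j\big((1-\mathsf S)^3f\big)_j\Big| .$$
This defines a measurable $g\ge0$ on $\mathbb R^n$ with $r_0=f-g-\mathsf Sg\ge0$. Integrating over the slab $\{x:0\le x\cdot d<\|d\|_2^2\}$ and using (2) gives $\int r_0\le\alpha^3$. Also $\int g\le1/2$.

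**Step 3: Smoothing.** Put $\gamma=g*\phi$ and $r=r_0*\phi$. Then $\rho=\gamma+\mathsf S\gamma+r$ and $\int r\le\alpha^3$. The triangle inequality in $L^2(g)$ gives, pointwise,
$$\big(\sqrt{g*\psi^2}-\sqrt{g*(\mathsf S\psi)^2}\big)^2\le g*(\psi-\mathsf S\psi)^2 .$$
The right side has integral at most $\alpha^2/2$. $\blacksquare$

### C. Proof of Lemma 3

Put $\alpha=\pi b/L$. Taking $\mathcal H=[N]$ shows that $\mathcal G$ is nonempty. If $\alpha^3>1/2$, then $3\alpha^2>\ln2$ and the claim follows. Assume from now on that $\alpha^3\le1/2$.

Draw $X_0$ from $\rho$. At step $l$, take $\gamma$ and $r$ from Lemma 2 for $d=d_l$. Given $X_{l-1}=x$, choose $\xi_l=+1,-1,0$ with respective probabilities
$$\frac{\gamma(x)}{\rho(x)},\qquad\frac{\gamma(x-d_l)}{\rho(x)},\qquad\frac{r(x)}{\rho(x)},$$
and put $X_l=X_{l-1}+\xi_ld_l$. If $X_{l-1}$ has density $\rho$, then $X_l$ has density $\gamma(y-d_l)+\gamma(y)+r(y)=\rho(y)$. So every $X_l$ lies in $[-2L,2L]^n$ almost surely.

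Let $\mathcal H=\{l:\xi_l=0\}$. Let $\sigma$ agree with $\xi$ outside $\mathcal H$ and with $\chi^{\mathcal H}$ on $\mathcal H$. Each sum $\sum_{l\in I\setminus\mathcal H}\sigma_ld_l$ is a difference of two positions of the walk. Hence $\sigma\in\mathcal G$. The pair $(\sigma,\mathcal H)$ determines $\xi$, and $P(\xi_l=0)\le\alpha^3$. Therefore
$$H(\xi)\le\ln|\mathcal G|+Nh_b(\alpha^3). \tag{3}$$

For a lower bound, write $\gamma_+=\gamma(x)$ and $\gamma_-=\gamma(x-d_l)$. Since $h_b(\theta)\ge\ln2-(2\theta-1)^2$,
$$\begin{aligned}\rho(x)H(\xi_l\mid X_{l-1}=x)&\ge(\gamma_++\gamma_-)\ln2-\frac{(\gamma_+-\gamma_-)^2}{\gamma_++\gamma_-}\\&\ge(\gamma_++\gamma_-)\ln2-2\big(\sqrt{\gamma_+}-\sqrt{\gamma_-}\big)^2,\end{aligned}$$
where $0/0$ is read as $0$. Integrating and using the Markov property,
$$H(\xi)\ge H(\xi\mid X_0)=\sum_lH(\xi_l\mid X_{l-1})\ge N\big[(1-\alpha^3)\ln2-\alpha^2\big]. \tag{4}$$

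Combine (3) and (4) with $h_b(\eta)\le\eta\ln(e/\eta)$ to get
$$\frac1N\ln|\mathcal G|\ge\ln2-\alpha^2-\alpha^3\ln\frac{2e}{\alpha^3}.$$
The maximum of $\alpha\ln(2e/\alpha^3)$ over $\alpha>0$ is $3(2/e^2)^{1/3}<2$. So the right side is at least $\ln2-3\alpha^2$. $\blacksquare$

### D. Proof of Lemma 4

Call $l$ an *occurrence* of $u_i$ if $d_l(i)\ne0$.

**(a)** Group the occurrences of each user into consecutive couples, leaving possibly one single at the end. Form a multigraph whose vertices are these groups. Each nonzero $d_l$ is an edge joining the two groups that contain $l$, which belong to different users.

All degrees are at most two, so the components are paths and cycles. Orient each component consistently. Choose $\chi_l$ so that $\chi_ld_l$ is $+1$ at the head's user and $-1$ at the tail's user. Each couple then contributes zero. So every prefix sum has absolute value at most one in each coordinate, and every interval sum at most two.

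**(b)** Bárány and Grinberg [14] proved that any finite sequence in the unit ball of a norm on $\mathbb R^n$ can be signed so that all prefix sums have norm at most $2n$. Apply this to the maximum norm, and write an interval sum as a difference of two prefix sums.

**(c)** We use [12, Theorem 1.1]: any finite family of vectors of Euclidean norm at most one has a signed sum of maximum norm less than $3\sqrt{2\pi}$.

Put $s=\lceil\sqrt k\rceil$. For each user $u_i$ and each level $j=0,\dots,N$, cut the occurrences of $u_i$ into consecutive runs of length $s2^j$, dropping an incomplete last run. Introduce one coordinate for each run. Define $v_l$ to have entry $d_l(i)/(j+1)$ at the level-$j$ run of $u_i$ containing $l$, and zero elsewhere. Then
$$\|v_l\|_2^2\le2k\sum_{j\ge0}(j+1)^{-2}=k\pi^2/3 .$$
So there are signs for which every level-$j$ run has signed sum at most $14\sqrt k\,(j+1)$ in absolute value.

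Suppose an interval contains $x$ occurrences of $u_i$. They split into at most $2(s-1)\le2\sqrt k$ single occurrences and at most two runs of each level $j\le\log(x/s)$. With $\Lambda=\log(2+x/\sqrt k)\ge1$, the absolute value of their signed sum is at most
$$2\sqrt k+14\sqrt k\,(\Lambda+1)(\Lambda+2)\le86\sqrt k\,\Lambda^2.\qquad\blacksquare$$

### E. Proof of Theorem 4

Let $\Delta$ be a balancing bound. Put $M=2^h$, and consider an array whose $M$ rows are independent copies of $(Z_1,\dots,Z_T)$.

For $1\le j\le h$, divide the rows into consecutive *level-$j$ blocks* of $2^j$ rows. Each such block $\mathcal B$ has an upper half $\mathcal B^+$ and a lower half $\mathcal B^-$. For a set $\mathcal B$ of rows, let $N_i^{\mathcal B}(I)$ be the sum of $N_i(I)$ over those rows. Set $L_j=\frac D8(4/3)^j$, so that
$$\sum_{j\ge1}2^{-j}\,4L_j=D,\qquad\sum_{j\ge1}\frac{3\pi^2}{L_j^2}=\frac{192\pi^2}{D^2}\cdot\frac97\le\frac{2500}{D^2}. \tag{5}$$

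Let $\mathcal F_j$ be the event that, for all level-$j$ blocks $\mathcal B$, all $i$ and all $I$,
$$\big|N_i^{\mathcal B^+}(I)-N_i^{\mathcal B^-}(I)\big|\le4L_j+\Delta\big(N_i^{\mathcal B}(I)\big). \tag{6}$$
Let $\mathcal F_{h+1}$ be the event that $|N_i^{[M]}(I)/M-W_i(I)|\le1$ for all $i$ and $I$. There are finitely many pairs $(i,I)$. By the law of large numbers, $P(\mathcal F_{h+1})\ge1/2$ for all large $h$.

**Step 1: The cost of one level.** We claim that
$$P(\mathcal F_j\cap\dots\cap\mathcal F_{h+1})\ge e^{-3\pi^2kMT/L_j^2}\,P(\mathcal F_{j+1}\cap\dots\cap\mathcal F_{h+1}). \tag{7}$$

In each level-$j$ block and each slot, match the $r$th entry of the upper half with the $r$th entry of the lower half. Exchange each matched pair independently with probability $1/2$. This preserves the law of the array. It also preserves all counts $N_i^{\mathcal B}(I)$ of level-$j$ blocks, and these determine $\mathcal F_{j+1},\dots,\mathcal F_{h+1}$. It is therefore enough to show that, for every fixed array, the exchanged array satisfies $\mathcal F_j$ with probability at least $e^{-3\pi^2kMT/L_j^2}$.

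Fix a block, and list its $2^{j-1}T$ matched pairs in order of their slots. Let $d_l$ be the upper entry minus the lower entry of the $l$th pair, so that $\|d_l\|_2^2\le2k$. Let $\sigma_l=-1$ if the pair is exchanged, and $\sigma_l=1$ otherwise. After the exchanges, the difference in (6) is the sum of $\sigma_ld_l(i)$ over an interval of indices. This interval contains at most $N_i^{\mathcal B}(I)$ indices with $d_l(i)\ne0$.

For each index set $\mathcal H$, let $\chi^{\mathcal H}$ be the signing given by Definition 6 for the subsequence $(d_l)_{l\in\mathcal H}$. Every $\sigma$ in the set $\mathcal G$ of Lemma 3, with $L=L_j$, satisfies (6). Indeed, the indices outside $\mathcal H$ contribute at most $4L_j$, and those inside contribute at most $\Delta(N_i^{\mathcal B}(I))$.

The exchanges in different blocks are independent, and there are $MT/2$ pairs in all. Lemma 3 with $b^2=2k$ now gives (7). Iterating (7) and using (5),
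$$P(\mathcal F_1\cap\dots\cap\mathcal F_{h+1})\ge\tfrac12\exp(-2500\,kMT/D^2). \tag{8}$$

**Step 2: Every row is balanced.** Assume that all the events $\mathcal F_j$ hold, and fix $i$ and $I$. Write $W=W_i(I)$, and let $E$ be the largest value of $|N_i(I)-W|$ over the $M$ rows.

Passing from a level-$j$ block to one of its halves changes the average count per row by
$$\pm2^{-j}\big(N_i^{\mathcal B^+}(I)-N_i^{\mathcal B^-}(I)\big).$$
Also, $N_i^{\mathcal B}(I)\le2^j(W+E)$. Summing the changes from the whole array down to a single row gives
$$E\le1+D+\sum_{j\ge1}2^{-j}\Delta\big(2^j(W+E)\big). \tag{9}$$

If $\Delta$ is constant, then $E\le D+\Delta+1$, which is the bound in (a).

For (b), take $\Delta$ from Lemma 4(c). We have
$$\ell(2^jy)\le(j+1)^2\ell(y),\qquad\sum_{j\ge1}2^{-j}(j+1)^2=11,\qquad\ell(y+z)\le2\ell(y)+2\ell(z).$$
With $C_0=22\cdot86$, inequality (9) therefore yields
$$E\le1+D+C_0\sqrt k\,\ell(W/\sqrt k)+C_0\sqrt k\,\ell(E/\sqrt k).$$
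There is an absolute constant $C_1$ such that $C_0\ell(y)\le y/2+C_1$ for all $y\ge0$. So the last term is at most $E/2+C_1\sqrt k$. Since $\ell\ge1$, rearranging gives $E\le2D+C\sqrt k\,\ell(W/\sqrt k)$.

**Step 3: Return to one row.** Let $P_0$ be the probability of the event in (a), or in (b), for a single row. The rows are independent. By Step 2 and (8),
$$P_0^M\ge\tfrac12\exp(-2500\,kMT/D^2).$$
Take $M$th roots and let $h\to\infty$. $\blacksquare$

### F. Proof of Lemma 5

Let $a$ maximize $\sum p_{uv}\ln(a_u+a_v)$ over probability vectors, where the sum runs over unordered pairs with $p_{uv}>0$. A maximizer exists, and it has $a_u+a_v>0$ on all such pairs. Put $f_{uv}=p_{uv}/(a_u+a_v)$ on these pairs, and $f_{uv}=0$ otherwise.

The derivative of the objective with respect to $a_u$ is $\sum_vf_{uv}$. By optimality, these derivatives are at most a common value $\lambda$, with equality when $a_u>0$. Finally,
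$$\lambda=\sum_ua_u\sum_vf_{uv}=\sum_{\{u,v\}}(a_u+a_v)f_{uv}=1.\qquad\blacksquare$$

### G. Proof of Theorem 1

Add one common dummy user to every singleton in $\mathsf V$, so that $p$ becomes a law on pairs. Take $a$ and $f$ from Lemma 5.

Independently for each $t$, draw a first member $A_t$ with law $a$. Then draw a second member $B_t$ with $P(B_t=v\mid A_t=u)=f_{uv}$. The pairs $\{A_t,B_t\}$ are i.i.d. with law $p$, and
$$w_v=a_v+\sum_ua_uf_{uv}.$$
Let $N^A_v(I)$ and $N^B_v(I)$ count the appearances of $v$ in the two roles. Put $D'=D/3+3$ and $c=22500/D^2$.

Apply Theorem 4(a) to the singletons $\{A_t\}$, with $k=1$, $\Delta=2$ and parameter $D/3$. With probability at least $e^{-cT}$,
$$\big|N_u^A(I)-a_u|I|\big|\le D'\quad\text{for all }u\text{ and }I\subseteq[T]. \tag{10}$$

Now condition on any realization of $(A_1,\dots,A_T)$. The variables $B_t$ are then independent, so Theorem 4(a) applies again. With conditional probability at least $e^{-cT}$,
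$$\Big|N_v^B(I)-\sum_uN_u^A(I)f_{uv}\Big|\le D'\quad\text{for all }v\text{ and }I\subseteq[T]. \tag{11}$$

Since $f$ is symmetric, $\sum_uf_{uv}\le1$. When (10) and (11) both hold,
$$\big|N_v(I)-w_v|I|\big|\le D'+D'+\sum_uf_{uv}\big|N_u^A(I)-a_u|I|\big|\le3D'=D+9 .$$
So $T$ outputs of $Q_0$ are fair with probability at least $e^{-2cT}$. Lemma 1 gives a fair strategy with override rate $\sqrt c=150/D$. For the utility statement, let $Q_0$ attain $U^*(w)$. $\blacksquare$

### H. Proof of Theorem 2 and Corollary 1

For Theorem 2(a), apply Theorem 4(b) with parameter $D/2$, followed by Lemma 1. The override rate is $\sqrt{5000k}/D\le71\sqrt k/D$.

For Theorem 2(b), apply Theorem 4(a) with $\Delta=4n$, followed by Lemma 1. The override rate is $\sqrt{1250k}/D\le36\sqrt k/D$.

For the corollary, put $\epsilon=\sqrt k/D\le1$. In each slot, let $Q_0$ use a rule attaining $U^*(\underline w,\overline w)$ with probability $1-\epsilon$. Otherwise, let it use a channel-independent rule with shares $w^\circ$. This loses at most $\epsilon$ in utility. The resulting shares $w$ satisfy
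$$w_i-\underline w_i\ge\tfrac12\epsilon\delta w_i,\qquad\text{and}\qquad\overline w_i-w_i\ge\tfrac12\epsilon\delta w_i\ \text{ if }\overline w_i<1 .$$
An upper demand $\overline w_i=1$ holds automatically.

Apply Theorem 2(a) with parameter $D/2$. The total loss is at most $\epsilon+142\epsilon$. With $y=w_i|I|/\sqrt k$, the required window constraints follow from (1) provided that
$$2C\ell(y)\le1/\epsilon+\epsilon\delta y\quad\text{for all }y\ge0. \tag{12}$$

Since $2+y\le(2+\epsilon\delta y)/(\epsilon\delta)$,
$$\ell(y)\le2\ell(\epsilon\delta y)+4\log^2(1/\epsilon)+4\log^2(1/\delta).$$
For an absolute constant $C_2$, we have $4C\ell(z)\le z+C_2$ for all $z\ge0$, and $8C\log^2(1/\epsilon)\le1/(2\epsilon)+C_2$. So (12) holds whenever
$$\frac1{2\epsilon}\ge2C_2+8C\log^2(1/\delta).$$
This follows from the hypothesis on $D$ if $C'$ is large enough. $\blacksquare$

### I. Proof of Theorem 3

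Let $K$ be the largest power of two not exceeding $k+1$. Then $K\ge2$ and $k/2<K\le2k$. Let $G$ be a $K\times K$ Hadamard matrix whose first row is all ones.

The users are the pairs $(i,\pm1)$ for $2\le i\le K$. For $j\in[K]$, let
$$\mathcal V_j=\{(i,G_{ij}):2\le i\le K\},$$
which has $K-1\le k$ elements. Let $\mathsf V$ consist of all nonempty subsets of these sets.

In each slot, one index $Y_t\in[K]$ is drawn uniformly. The set $\mathcal V_{Y_t}$ has utility one, and all other virtual users have utility zero. Always activating $\mathcal V_{Y_t}$ gives shares $1/2$ and utility one.

Fix a window of length $s=\lceil128D^2\rceil\le129D^2$. Enlarge every activated set to some $\mathcal V_j$. This reduces neither the utility nor any user's service. Let $c_j$ be the number of activations of $\mathcal V_j$ in the window, and let $z_j$ be the number of its slots with $Y_t=j$.

The service counts of $(i,+1)$ and $(i,-1)$ sum to $s$, and each is at least $s/2-D$. Hence $|(Gc)_i|\le2D$ for $i\ge2$. By orthogonality,
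$$\sum_j(c_j-s/K)^2=\frac1K\sum_{i\ge2}(Gc)_i^2\le4D^2,\qquad\text{so}\qquad\sum_j|c_j-s/K|\le2D\sqrt K .$$

Each $z_j$ is binomial, with variance $v\ge s/(2K)\ge1$ and fourth central moment at most $3v^2+v\le4v^2$. Hölder's inequality gives $\mathbb E|z_j-s/K|\ge v^{3/2}/(4v^2)^{1/2}=\sqrt v/2$. Therefore
$$\mathbb E\sum_j|z_j-s/K|\ge\sqrt{sK/8}\ge4D\sqrt K .$$

The utility collected in the window is at most
$$\sum_j\min(c_j,z_j)=s-\frac12\sum_j|c_j-z_j| .$$
By the two preceding bounds, its expectation is at most $s-D\sqrt K$. Partitioning time into such windows, the loss per slot is at least
$$\frac{D\sqrt K}{129D^2}\ge\frac{\sqrt k}{183\,D}.$$
Causality was not used. $\blacksquare$
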